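\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\scal}[2]{\langle{#1},{#2}\rangle}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\bary}{\operatorname{bar}}
\newcommand{\arcosh}{\operatorname{arcosh}}
\newcommand{\clconv}{\overline{\operatorname{conv}}\,}
\newcommand{\CBB}{\operatorname{CBB}}
\newcommand{\CAT}{\operatorname{CAT}}

\begin{document}

\title{Canonical Kirszbraun-Valentine extensions in curved spaces:\\
a construction by gradient flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
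\maketitle

\begin{abstract}
\noindent
Bauschke and Wang gave an explicit Kirszbraun-Valentine extension in
Hilbert space. Using a gradient flow in place of their resolvent, we give
an explicit nonexpansive extension for mappings from a space of curvature
at least $\kappa$ into a $\CAT(\kappa)$ space, under the usual restriction
on the range when $\kappa>0$. For $\kappa\leq0$, the construction commutes
with isometries and stays in the closed convex hull of the given range.
For $\kappa<0$, it extends $C$-Lipschitz mappings with $C<1$ to
$\sqrt C$-Lipschitz mappings, regardless of dimension. No procedure that
commutes with isometries achieves a smaller constant in this generality.
\end{abstract}

\section{Introduction}

In what follows, $X$ and $Y$ are complete geodesic metric spaces, both
metrics are written $d$, and $S$ is a nonempty subset of $X$. Geodesics are
minimizing and are parametrized on $[0,1]$ with constant speed.
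\emph{Nonexpansive} means $1$-Lipschitz. We put
$\omega_r(s):=\sinh(sr)/\sinh r$ for $r>0$, and $\omega_0(s):=s$.

\begin{definition}
The space $X$ is $\CBB(0)$ if, for every geodesic $\sigma$ from $x$ to $z$,
of length $r$, every $s\in[0,1]$, and every $a\in X$,
\begin{equation}\label{e:flat}
d(\sigma(s),a)^2\geq(1-s)\,d(x,a)^2+s\,d(z,a)^2-s(1-s)r^2.
\end{equation}
It is $\CBB(-1)$ if instead
\begin{equation}\label{e:hyp}
\cosh d(\sigma(s),a)\geq
\omega_r(1-s)\cosh d(x,a)+\omega_r(s)\cosh d(z,a).
\end{equation}
The reversed inequalities define $\CAT(0)$ and $\CAT(-1)$ spaces.
\end{definition}

Comparison with the sphere defines $\CBB(1)$ and $\CAT(1)$; by convention,
$\CBB(1)$ spaces have diameter at most $\pi$. Other curvature bounds reduce
to these by rescaling. We refer to \cite{AKP24,BH99,BGP92} for background.
Complete Riemannian manifolds of sectional curvature at least $\kappa$ are
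$\CBB(\kappa)$, and the quadratic Wasserstein space over $\RR^n$ is
$\CBB(0)$. Hadamard manifolds, complete metric trees, and all $\CAT(-1)$
spaces are $\CAT(0)$. A Hilbert space is both $\CBB(0)$ and $\CAT(0)$, so
the next result contains the theorem of Kirszbraun and Valentine
\cite{K34,V45}.

\begin{fact}[Lang-Schroeder]\label{f:LS}
{\rm(See \cite{LS97}, and \cite{AKP11} for this form of the case
$\kappa=1$.)}
Let $\kappa\in\{-1,0,1\}$, let $X$ be $\CBB(\kappa)$, let $Y$ be
$\CAT(\kappa)$, and let $T\colon S\to Y$ be nonexpansive. If $\kappa=1$,
assume that $\ran T$ lies in a closed ball of radius $\pi/2$.
Then $T$ has a nonexpansive extension to $X$.
\end{fact}

The proofs of Fact~\ref{f:LS} known to us add one point at a time and
finish by Zorn's Lemma or by induction along an ordering of the space.
In Hilbert space, Bauschke and Wang \cite[Theorems~3.1 and~3.6]{BW10}
replaced this by an explicit construction, with range in $\clconv\ran T$.
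Azagra, Le Gruyer and Mudarra \cite{ALM21} later found a shorter formula.
Cavagnari, Savar\'e and Sodini \cite{CSS23} obtained extensions invariant
under a group of isometries, and they constructed maximal monotone
extensions with smallest possible domain, which settles the question at the
end of \cite{BW10}. These constructions all rest on Fenchel conjugation,
and hence on linear structure.

We prove the theorem of Bauschke and Wang in the whole setting of
Fact~\ref{f:LS}, without using that fact (Theorems~\ref{t:main}
and~\ref{t:sphere}). As in \cite{BW10}, \emph{constructive} means that the
extension is given by finitely many steps, each of which has a uniquely
determined outcome. For $\kappa\leq0$, it follows that equivariant mappings
have equivariant extensions, for arbitrary groups of isometries.

The construction also yields more than Fact~\ref{f:LS} asserts. When
$\kappa=-1$, a Lipschitz constant $C<1$ cannot always be preserved, and
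Fact~\ref{f:LS} only gives the constant $1$. We obtain $\sqrt C$
(Theorem~\ref{t:contr}) and show that this is optimal for equivariant
extensions (Example~\ref{ex:sharp}). Section~\ref{s:flow} contains the
estimates on which everything rests, and Section~\ref{s:main} contains the
extension theorems.

\section{A Metric Fitzpatrick Function and Its Gradient Flow}\label{s:flow}

We treat two settings at once.
\begin{itemize}
\item \emph{Flat setting:} $X$ is $\CBB(0)$, $Y$ is $\CAT(0)$, and
$\varphi(r):=\psi(r):=\tfrac12r^2$.
\item \emph{Hyperbolic setting with exponent $p\geq1$:} $X$ is $\CBB(-1)$,
$Y$ is $\CAT(-1)$, $\varphi(r):=\ln\cosh r$, and $\psi:=p\,\varphi$.
\end{itemize}
In both, $\varphi$ and $\psi$ are convex and strictly increasing on
$[0,\infty)$, and they vanish at $0$.

\begin{definition}
Let $G\subseteq X\times Y$ be nonempty, and let $\ran G$ be its projection
to $Y$. Set
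\begin{equation}
H_G(x,y):=\inf_{(a,b)\in G}\big(\varphi(d(x,a))-\psi(d(y,b))\big),
\qquad h_G(x):=\sup_{y\in Y}H_G(x,y),
\end{equation}
and
\begin{equation}
\delta_G:=\sup_{(a,b),(a',b')\in G}
\big(\psi(d(b,b'))-\varphi(d(a,a'))\big)\in[0,+\infty].
\end{equation}
We call $G$ \emph{regular} if $\delta_G<+\infty$ and $h_G$ is real-valued
and Lipschitz on bounded sets.
\end{definition}

For $(a,b)\in G$ we have $H_G(a,b)\geq-\delta_G$ and
$h_G\leq\varphi(d(\cdot,a))$. If $\varphi=\psi$, then $\delta_G=0$ exactly
when $G$ is the graph of a nonexpansive mapping.

\begin{remark}
Let $X=Y$ be a Hilbert space, let $T\colon S\to X$ be nonexpansive, and let
$A:=(\tfrac12\Id+\tfrac12T)^{-1}-\Id$ be the monotone operator used in
\cite{BW10}. If $\Phi_A$ is its Fitzpatrick function, then
\[
H_{\gra T}(u+u^*,u-u^*)=2\big(\scal{u}{u^*}-\Phi_A(u,u^*)\big).
\]
Thus $H_G$ expresses $\Phi_A$ in terms of distances alone. The use of
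$\Phi_A$ for nonexpansive extensions is due to Reich and Simons \cite{RS05}.
\end{remark}

From now on, $\mu$ is the probability measure $2e^{-2t}\,dt$ on
$[0,\infty)$.

\begin{fact}\label{f:cat}
{\rm(See \cite[Chapter~2]{B14} and \cite[Sections~4 and~6]{S03}.)}
Let $Y$ be $\CAT(0)$.
\begin{enumerate}
\item[(i)] The nearest-point projection onto a nonempty closed convex set
is well defined and nonexpansive. A decreasing sequence of nonempty bounded
closed convex sets has nonempty intersection.
\item[(ii)] Let $y_0\in Y$, and let $\xi\colon[0,\infty)\to Y$ be
continuous with $\int d(y_0,\xi)\,d\mu<+\infty$. Then
$y\mapsto\int\big(d(y,\xi)^2-d(y_0,\xi)^2\big)\,d\mu$ has a unique
minimizer, the \emph{barycenter} $\bary\xi$. It does not depend on $y_0$
and lies in $\clconv\ran\xi$. For two such curves,
$d(\bary\xi,\bary\zeta)\leq\int d(\xi,\zeta)\,d\mu$.
\end{enumerate}
\end{fact}

By Jensen's inequality, the last estimate gives
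\begin{equation}\label{e:jensen}
\psi\big(d(\bary\xi,\bary\zeta)\big)\leq\int\psi(d(\xi,\zeta))\,d\mu.
\end{equation}

A function $h\colon X\to\RR$ is \emph{$1$-concave} if
\[
h(\sigma(s))\geq(1-s)h(x)+s\,h(z)-\tfrac12s(1-s)\,d(x,z)^2
\]
along every geodesic $\sigma$ from $x$ to $z$. We now show that $h_G$ is
$1$-concave, with a surplus that measures the movement of the optimal $y$.

\begin{theorem}\label{t:key}
Let $G$ be regular, and write $H:=H_G$ and $h:=h_G$.
\begin{enumerate}
\item[(i)] For every $x\in X$, the function $H(x,\cdot)$ has a unique
maximizer $c(x)=c_G(x)$. It is the limit of every maximizing sequence, and
it lies in $\clconv\ran G$.
\item[(ii)] The function $h$ is $1$-concave.
\item[(iii)] If $\sigma$ is a geodesic from $x$ to $z$, of length $r$, and
$w\in Y$, then
\begin{equation}\label{e:key}
\liminf_{s\downarrow0}\frac{h(\sigma(s))-h(x)}{s}\geq
\frac{r}{\varphi'(r)}
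\Big(H(z,w)-h(x)+\psi(d(c(x),w))-\varphi(r)\Big),
\end{equation}
where $r/\varphi'(r)$ is read as $1$ when $r=0$.
\item[(iv)] The mapping $c\colon X\to Y$ is continuous.
\end{enumerate}
\end{theorem}

\begin{proof}
(i): Let $m$ be the midpoint of $y_0,y_1\in Y$, and let
$\ell:=d(y_0,y_1)$. Since $\omega_\ell(1/2)=1/(2\cosh(\ell/2))$, the
comparison inequality in $Y$ gives, in both settings,
\[
(\forall b\in Y)\quad
\psi(d(m,b))+\psi(\ell/2)\leq\max_{i=0,1}\psi(d(y_i,b)).
\]
Hence $h(x)\geq H(x,m)\geq\min_iH(x,y_i)+\psi(\ell/2)$. So maximizing
sequences are Cauchy, and there is at most one maximizer. As $H(x,\cdot)$
is upper semicontinuous, the limit of a maximizing sequence is a maximizer.
Its projection onto $\clconv\ran G$ is at least as close to every
$b\in\ran G$, so this projection is a maximizer too, and the two coincide.

(ii) and (iii): We may assume that $H(z,w)>-\infty$. Put $y:=c(x)$ and
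$\ell:=d(y,w)$, let $\gamma$ be the geodesic from $y$ to $w$, and let
$s\in(0,1)$.

In the flat setting, apply \eqref{e:flat} to $\sigma$ and $a$, apply its
reverse to $\gamma$ and $b$, subtract, and take the infimum over
$(a,b)\in G$. This yields
\[
h(\sigma(s))\geq H(\sigma(s),\gamma(s))\geq
(1-s)h(x)+sH(z,w)+s(1-s)\big(\psi(\ell)-\varphi(r)\big).
\]
Taking $w=c(z)$ proves (ii), and letting $s\downarrow0$ proves (iii).

In the hyperbolic setting, fix $k\geq1$ and put
\begin{gather*}
m_0:=\omega_r(1-s)e^{h(x)},\qquad m_1:=\omega_r(s)e^{H(z,w)},\qquad
M:=m_0+m_1k^p,\\
N:=\big(m_0^2+2m_0m_1k^{p-1}\cosh\ell+m_1^2k^{2p-2}\big)^{1/2}.
\end{gather*}
As $\tau$ runs through $(0,1)$, the ratio
$\omega_\ell(\tau)/\omega_\ell(1-\tau)$ takes every positive value, and
\[
\omega_\ell(1-\tau)^2+2\omega_\ell(1-\tau)\omega_\ell(\tau)\cosh\ell
+\omega_\ell(\tau)^2=1.
\]
Hence there is $\tau\in(0,1)$ with $m_0=N\omega_\ell(1-\tau)$ and
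$m_1k^{p-1}=N\omega_\ell(\tau)$. Take $(a,b)\in G$, and set
$u_0:=\cosh d(y,b)$ and $u_1:=\cosh d(w,b)$. By the definition of $H$,
\[
\cosh d(x,a)\geq e^{h(x)}u_0^p
\quad\text{and}\quad
\cosh d(z,a)\geq e^{H(z,w)}u_1^p.
\]
Using in turn \eqref{e:hyp}, the convexity of $u\mapsto u^p$, and the
reverse of \eqref{e:hyp} in $Y$, we get
\begin{align*}
\cosh d(\sigma(s),a)&\geq m_0u_0^p+m_1k^p(u_1/k)^p\\
&\geq M^{1-p}\big(m_0u_0+m_1k^{p-1}u_1\big)^p\\
&\geq M^{1-p}N^p\cosh^p d(\gamma(\tau),b).
\end{align*}
Since $\tau$ does not depend on $(a,b)$,
\begin{equation}\label{e:MN}
h(\sigma(s))\geq H(\sigma(s),\gamma(\tau))\geq\ln M+p\ln(N/M).
\end{equation}

For (ii), choose $w=c(z)$ and $k=1$. Then $N\geq M$, so
$h(\sigma(s))\geq q(s):=\ln(m_0+m_1)$. From $(e^q)''=r^2e^q$ we obtain
$q''\leq r^2$. Since $q(0)=h(x)$ and $q(1)=h(z)$, (ii) follows.

For (iii), choose $k=\cosh\ell$, so that $k^p=e^{\psi(\ell)}$. Then
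$N^2=M^2-m_1^2k^{2p-2}\sinh^2\ell$, and hence $\ln(N/M)=O(s^2)$ as
$s\downarrow0$. Let $\Delta$ be the expression in large parentheses in
\eqref{e:key}. At $s=0$, the function $\ln M$ has the value $h(x)$ and the
derivative
\[
-r\coth r+\frac{r}{\sinh r}\,e^{H(z,w)-h(x)+\psi(\ell)}
=\frac{r}{\varphi'(r)}\big(e^\Delta-1\big)
\geq\frac{r}{\varphi'(r)}\,\Delta,
\]
where the coefficients take their limiting values if $r=0$. Now
\eqref{e:MN} gives \eqref{e:key}.

(iv): Let $h$ be $\Lambda$-Lipschitz on the closed unit ball around $x$,
and let $r=d(x,z)\leq1$. The left side of \eqref{e:key} is at most
$\Lambda r$. With $w=c(z)$, we deduce that
$\psi(d(c(x),c(z)))\leq\Lambda\varphi'(r)+\Lambda r+\varphi(r)$, which
tends to $0$ with $r$.
\end{proof}

The mapping $c_G$ need not be nonexpansive (see Example~\ref{ex:line}). We
shall correct this by averaging it along the gradient flow of $h_G$. Such
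flows go back to Sharafutdinov and to Perelman and Petrunin. We write $D^+$
for the upper right Dini derivative with respect to $t$.

\begin{fact}\label{f:flow}
{\rm(See \cite[Chapter~16]{AKP24}, and also \cite{L06,P07}.)}
Let $X$ be $\CBB(\kappa)$, and let $h\colon X\to\RR$ be $1$-concave and
Lipschitz on bounded sets. For every $x\in X$, there is a unique locally
Lipschitz curve $(x_t)_{t\geq0}$, the \emph{gradient curve} of $h$ from
$x$, such that $x_0=x$ and
\begin{equation}\label{e:evi}
(\forall t\geq0)(\forall z\in X)\quad
D^+\tfrac12d(x_t,z)^2\leq h(x_t)-h(z)+\tfrac12d(x_t,z)^2.
\end{equation}
\end{fact}

\begin{remark}
Gradient curves are often defined by requiring the right derivative to be
$\nabla h$. Then \eqref{e:evi} follows from the first variation inequality
and the inequality $\scal{\nabla h}{v}\geq dh(v)$. No local compactness is
needed in Fact~\ref{f:flow}. For the approximation of solutions of
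\eqref{e:evi} by implicit Euler steps, see \cite{MS20}. If $X$ is a Hilbert
space, then $f:=\tfrac12\|\cdot\|^2-h$ is convex and continuous, and
\eqref{e:evi} is the evolution equation $\dot x_t\in x_t-\partial f(x_t)$
of monotone operator theory \cite{B73}.
\end{remark}

\begin{corollary}\label{c:flow}
Let $G$ be regular, let $(x_t)$ be a gradient curve of $h_G$, and let
$(z,w)\in X\times Y$. Then, for every $t\geq0$,
\begin{equation}\label{e:flow}
D^+\varphi(d(x_t,z))\leq
\varphi(d(x_t,z))-\psi(d(c_G(x_t),w))+h_G(x_t)-H_G(z,w).
\end{equation}
\end{corollary}

\begin{proof}
Fix $t$, put $r:=d(x_t,z)$, and fix a geodesic $\sigma$ from $x_t$ to $z$.
If $r=0$, then the left side of \eqref{e:flow} is $0$, because the curve is
locally Lipschitz and $\varphi'(0)=0$. The right side is nonnegative by
\eqref{e:key}. If $r>0$ and $s\in(0,1)$, then
$d(x_{t+\tau},z)-r\leq d(x_{t+\tau},\sigma(s))-sr$ for all $\tau>0$. So
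\eqref{e:evi}, applied to the point $\sigma(s)$, gives
\[
D^+d(x_t,z)\leq\frac{h_G(x_t)-h_G(\sigma(s))}{sr}+\frac{sr}{2}.
\]
Multiply by $\varphi'(r)$, let $s\downarrow0$, and use \eqref{e:key}.
\end{proof}

\begin{theorem}\label{t:E}
Let $G$ be regular. For $x\in X$, let $(x_t)$ be the gradient curve of
$h_G$ from $x$. Then
\begin{equation}\label{e:E}
E_Gx:=\bary\big(t\mapsto c_G(x_t)\big)
\end{equation}
defines a mapping $E_G\colon X\to\clconv\ran G$ with these properties.
\begin{enumerate}
\item[(i)] For all $x\in X$ and $(a,b)\in G$,
\[
\psi(d(E_Gx,b))\leq\varphi(d(x,a))+\tfrac12\delta_G.
\]
\item[(ii)] Let $G_1$ and $G_2$ be regular, let
$K:=\clconv(\ran G_1\cup\ran G_2)$, and let $\eta\geq0$ satisfy
$H_{G_1}\leq H_{G_2}+\eta$ and $H_{G_2}\leq H_{G_1}+\eta$ on $X\times K$.
Then
\[
(\forall x\in X)(\forall z\in X)\quad
\psi(d(E_{G_1}x,E_{G_2}z))\leq\varphi(d(x,z))+\eta.
\]
In particular, $\psi(d(E_Gx,E_Gz))\leq\varphi(d(x,z))$.
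\item[(iii)] If $f\colon X\to X'$ and $g\colon Y\to Y'$ are surjective
isometries, then $E_{(f\times g)(G)}\circ f=g\circ E_G$. In the flat
setting, this also holds for bijections $f$ and $g$ that multiply all
distances by the same positive factor.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $u,v\colon[0,\infty)\to[0,\infty)$ be continuous and let $\eta\geq0$.
We shall use the implication
\begin{equation}\label{e:gronwall}
D^+u\leq2(u-v+\eta)\ \text{ everywhere}
\quad\Longrightarrow\quad\int v\,d\mu\leq u(0)+\eta.
\end{equation}
To see it, integrate $D^+(e^{-2t}u)\leq2e^{-2t}(\eta-v)$ over $[0,\tau]$,
discard the term $e^{-2\tau}u(\tau)\geq0$, and let $\tau\to\infty$.

(i): Put $u(t):=\varphi(d(x_t,a))$ and $v(t):=\psi(d(c_G(x_t),b))$. Then
$h_G(x_t)=H_G(x_t,c_G(x_t))\leq u(t)-v(t)$ and $-H_G(a,b)\leq\delta_G$. So
\eqref{e:flow} gives $D^+u\leq2(u-v)+\delta_G$, and \eqref{e:gronwall}
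gives $\int v\,d\mu\leq\varphi(d(x,a))+\tfrac12\delta_G$. Since $\psi$
grows at least linearly, the continuous curve $t\mapsto c_G(x_t)$ has a
barycenter. It lies in $\clconv\ran G$ by Theorem~\ref{t:key}(i). Finally,
apply \eqref{e:jensen} with $\zeta\equiv b$.

(ii): Write $h_i:=h_{G_i}$ and $c_i:=c_{G_i}$. Let $(x_t)$ be the gradient
curve of $h_1$ from $x$, and let $(z_t)$ be that of $h_2$ from $z$. Put
$u(t):=\varphi(d(x_t,z_t))$, $v(t):=\psi(d(c_1(x_t),c_2(z_t)))$, and
\[
Q(s,t):=\varphi(d(x_s,z_t))-\psi(d(c_1(x_s),c_2(z_t)))+\eta.
\]
Since $c_1$ and $c_2$ take their values in $K$,
\[
H_{G_1}(z_t,c_2(z_t))\geq h_2(z_t)-\eta
\quad\text{and}\quad
H_{G_2}(x_t,c_1(x_t))\geq h_1(x_t)-\eta.
\]
Fix $t\geq0$ and $\tau>0$. Integrate \eqref{e:flow} over $[t,t+\tau]$, once
for the first curve and the pair $(z_{t+\tau},c_2(z_{t+\tau}))$, and once
for the second curve and the pair $(x_t,c_1(x_t))$. We obtain
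\begin{align*}
u(t+\tau)-\varphi(d(x_t,z_{t+\tau}))&\leq
\int_t^{t+\tau}\big(Q(s,t+\tau)+h_1(x_s)-h_2(z_{t+\tau})\big)\,ds,\\
\varphi(d(x_t,z_{t+\tau}))-u(t)&\leq
\int_t^{t+\tau}\big(Q(t,s)+h_2(z_s)-h_1(x_t)\big)\,ds.
\end{align*}
Add these, divide by $\tau$, and let $\tau\downarrow0$. The integrands are
jointly continuous, and the terms with $h_1$ and $h_2$ cancel in the limit.
Thus $D^+u(t)\leq2Q(t,t)=2(u(t)-v(t)+\eta)$. The claim follows from
\eqref{e:gronwall} and \eqref{e:jensen}.

(iii): The maximizer, the gradient curve, and the barycenter are uniquely
characterized in terms of the two metrics. In the flat setting, multiplying
both metrics by $\lambda$ multiplies $H_G$, $h_G$, both sides of
\eqref{e:evi}, and the function defining the barycenter by $\lambda^2$. So
the three objects do not change.
\end{proof}

It remains to check regularity. Unbounded sets in the flat setting need an
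argument, because $H_G$ may then take the value $-\infty$.

\begin{theorem}\label{t:reg}
A nonempty set $G\subseteq X\times Y$ is regular in each of these cases.
\begin{enumerate}
\item[(i)] The setting is hyperbolic and $\delta_G<+\infty$.
\item[(ii)] The setting is flat and $G$ is bounded.
\item[(iii)] The setting is flat and $G=\gra T$, where $T\colon S\to Y$ is
nonexpansive.
\end{enumerate}
\end{theorem}

\begin{proof}
(i): Since $\varphi$ is nonexpansive, $h_G(x)\leq h_G(z)+d(x,z)$ for all
$x$ and $z$. Moreover, $-\delta_G\leq h_G(a)\leq0$ for $(a,b)\in G$.

(ii): Here $\delta_G$ and $H_G$ are finite. On each bounded subset of $X$,
the functions $\tfrac12d(\cdot,a)^2$, where $(a,b)\in G$, have a common
Lipschitz constant, and $h_G$ inherits it.

(iii): We first claim that
\begin{equation}\label{e:onepoint}
(\forall z\in X)(\exists w\in Y)(\forall a\in S)\quad d(w,Ta)\leq d(z,a).
\end{equation}
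Write $S$ as the union of an increasing sequence of nonempty bounded sets
$S_n$. By (ii) and Theorem~\ref{t:E}(i), applied to $\gra T|_{S_n}$, the
sets
\[
\{w\in Y\mid(\forall a\in S_n)\ d(w,Ta)\leq d(z,a)\}
\]
are nonempty. They are also bounded, closed, convex, and decreasing, so
Fact~\ref{f:cat}(i) gives \eqref{e:onepoint}. In particular, $h_G\geq0$.

Now take $x,z\in X$ and put $\rho:=\sqrt{2h_G(x)}$. The proof of
Theorem~\ref{t:key}(i) uses only that $h_G(x)$ is finite, so there is
$y\in Y$ with $d(y,Ta)^2+\rho^2\leq d(x,a)^2$ for all $a\in S$. Hence
$a\mapsto(Ta,0)$ and $x\mapsto(y,\rho)$ define a nonexpansive mapping from
$S\cup\{x\}$ to the $\CAT(0)$ space $Y\times\RR$. Applying
\eqref{e:onepoint} to this mapping, we find $(w,\rho')\in Y\times\RR$ with
$|\rho-\rho'|\leq d(x,z)$ and $d(w,Ta)^2+\rho'^2\leq d(z,a)^2$ for all
$a\in S$. Therefore
\[
\sqrt{2h_G(z)}\geq|\rho'|\geq\sqrt{2h_G(x)}-d(x,z).
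\]
So $\sqrt{2h_G}$ is nonexpansive, and $h_G$ is Lipschitz on bounded sets.
\end{proof}

\section{Main Results}\label{s:main}

Our first theorem contains the conclusions of
\cite[Theorems~3.1 and~3.6]{BW10} as the case in which $X=Y$ is a Hilbert
space. The idea of choosing an optimal value at each point and then taking
barycenters appears in the work of Lang, Pavlovi\'c and Schroeder
\cite{LPS00}, where the Lipschitz constant grows by a factor. Averaging
along the gradient flow avoids any loss.

\begin{theorem}[constructive extension for $\kappa\leq0$]\label{t:main}
Let $\kappa\in\{-1,0\}$, let $X$ be $\CBB(\kappa)$, let $Y$ be
$\CAT(\kappa)$, and let $T\colon S\to Y$ be nonexpansive. Let
$\varphi(r)=\psi(r)$ be $\tfrac12r^2$ if $\kappa=0$, and $\ln\cosh r$ if
$\kappa=-1$. Define $\widetilde T$ in four steps.
\begin{enumerate}
\item[Step 1.] Put
$H(x,y):=\inf_{a\in S}\big(\varphi(d(x,a))-\psi(d(y,Ta))\big)$.
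\item[Step 2.] Let $c(x)$ be the maximizer of $H(x,\cdot)$, and let $h(x)$
be the maximum.
\item[Step 3.] Let $(x_t)_{t\geq0}$ be the gradient curve of $h$ from $x$.
\item[Step 4.] Let $\widetilde Tx$ be the barycenter of $t\mapsto c(x_t)$
with respect to $2e^{-2t}\,dt$.
\end{enumerate}
Each step has exactly one outcome. The mapping $\widetilde T\colon X\to Y$
is nonexpansive, agrees with $T$ on $S$, and satisfies
$\ran\widetilde T\subseteq\clconv\ran T$. The procedure \emph{commutes with
isometries}: if $f$ and $g$ are surjective isometries of $X$ and $Y$, then
it extends $gTf^{-1}\colon f(S)\to Y$ to $g\widetilde Tf^{-1}$.
\end{theorem}

\begin{proof}
The set $G:=\gra T$ has $\delta_G=0$, and it is regular by
Theorem~\ref{t:reg}. The four steps produce $E_G$. Theorem~\ref{t:E}(i)
with $x=a\in S$ shows that $E_Ga=Ta$. The other assertions are contained in
Theorem~\ref{t:E}, because $\varphi=\psi$ is strictly increasing.
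\end{proof}

\begin{example}\label{ex:line}
Let $X=Y=\RR$, $\kappa=0$, $S=\{-1,1\}$, and $T(\pm1)=\pm m$, where
$0<m<1$. Then $c$ has slope $1/m>1$ near $0$, whereas $\widetilde T$ is the
odd function given by
\[
\widetilde Tx=
\begin{cases}
2mx/(1+m^2),&0\leq x\leq m^2;\\
m-m(1-x)^2/(1-m^4),&m^2\leq x\leq1;\\
m,&x\geq1.
\end{cases}
\]
\end{example}

\begin{proof}
We have $H(x,y)=\tfrac12(x^2+1-y^2-m^2)-|x-my|$. For $|x|\leq m^2$, this
gives $c(x)=x/m$ and $x_t=xe^{(1-m^{-2})t}$. For $x\geq m^2$, it gives
$c(x)=m$ and $h(x)=\tfrac12(x-1)^2$. A gradient curve from $x\geq1$ stays
in $[1,\infty)$. One from $x\in[m^2,1)$ reaches $m^2$ when
$e^{-t}=(1-x)/(1-m^2)$. Integrating $c(x_t)$ against $\mu$ gives the
formula.
\end{proof}

If a group $\Gamma$ acts by isometries on $X$ and $Y$, we call
$T\colon S\to Y$ \emph{equivariant} when $S$ is invariant and
$T\gamma=\gamma T$ for all $\gamma\in\Gamma$. Equivariant extensions were
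obtained in \cite{CSS23} for Hilbert spaces, and by Gu\'eritaud and Kassel
\cite{GK17} for discrete groups acting on real hyperbolic space. Extension
operators that are continuous in $T$ were obtained from selection theorems
by Kopeck\'a and Reich \cite{K12,KR11} in Hilbert space, and by Esp\'inola
and Nicolae \cite{EN15} under curvature bounds. The operator of
Theorem~\ref{t:main} has both properties.

\begin{corollary}\label{c:equi}
In the setting of Theorem~\ref{t:main}, let $T$, $T_1$, and $T_2$ be
nonexpansive mappings from nonempty subsets of $X$ to $Y$, and let
$\varepsilon\geq0$.
\begin{enumerate}
\item[(i)] If $T$ is equivariant, then so is $\widetilde T$.
\item[(ii)] Let $\kappa=-1$. If $\gra T_1$ and $\gra T_2$ have Hausdorff
distance at most $\varepsilon$ for the sum metric on $X\times Y$, then
$\sup_Xd(\widetilde T_1,\widetilde T_2)\leq\arcosh(e^\varepsilon)$.
\item[(iii)] Let $\kappa=0$. If $T_1$ and $T_2$ have the same domain $S$,
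if $\sup_Sd(T_1,T_2)\leq\varepsilon$, and if $\ran T_1\cup\ran T_2$ has
diameter $R<+\infty$, then
$\sup_Xd(\widetilde T_1,\widetilde T_2)\leq\sqrt{2R\varepsilon}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) holds because $\gamma T\gamma^{-1}=T$. For (ii), use
Theorem~\ref{t:E}(ii) with $\eta=\varepsilon$, which is admissible since
$\ln\cosh$ is nonexpansive. For (iii), use it with $\eta=R\varepsilon$.
This is admissible since balls in $Y$ are convex, so that
$\clconv(\ran T_1\cup\ran T_2)$ also has diameter $R$.
\end{proof}

Multiplying the metric of $X$ by $C$ shows that Theorem~\ref{t:main}
preserves every Lipschitz constant $C>0$ when $\kappa=0$, and every
$C\geq1$ when $\kappa=-1$. For $\kappa=-1$ and $C<1$, the constant may have
to increase, even in the hyperbolic plane \cite{GK17}. Gu\'eritaud and
Kassel \cite[Appendix~C]{GK17} asked whether, in hyperbolic space, it can be
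kept below some $C'<1$ that does not depend on the mapping. Gu\'eritaud
\cite{G19} proved this for Hadamard manifolds, with $C'$ depending on $C$,
on the dimensions, and on a lower curvature bound for the target. The next
theorem gives $C'=\sqrt C$ with none of these restrictions. Powers of
$\cosh d$, which govern the result, were studied for real hyperbolic spaces
by Monod and Py \cite{MP19}.

\begin{theorem}[constructive extension of contractions]\label{t:contr}
Let $X$ be $\CBB(-1)$, let $Y$ be $\CAT(-1)$, and let $T\colon S\to Y$ be
$C$-Lipschitz, where $0<C\leq1$. Carry out the steps of
Theorem~\ref{t:main} with $\varphi=\ln\cosh$ and $\psi=\varphi/C$. Then
$\widetilde T$ extends $T$, its range lies in $\clconv\ran T$, and, for all
$x,z\in X$,
\begin{equation}\label{e:power}
\cosh d(\widetilde Tx,\widetilde Tz)\leq\big(\cosh d(x,z)\big)^C.
\end{equation}
Consequently,
\begin{equation}\label{e:sqrt}
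d(\widetilde Tx,\widetilde Tz)\leq
\min\big\{\sqrt C\,d(x,z),\ C\,d(x,z)+\ln2\big\}.
\end{equation}
The procedure commutes with isometries, so $\widetilde T$ is equivariant
whenever $T$ is.
\end{theorem}

\begin{proof}
We are in the hyperbolic setting with $p=1/C$. By convexity,
$\psi(Cr)\leq\varphi(r)$, and so $\delta_{\gra T}=0$.
Theorems~\ref{t:reg}(i) and~\ref{t:E} now give everything except
\eqref{e:sqrt}. The function $u\mapsto\varphi(\sqrt u)$ vanishes at $0$,
and it is concave because $(\tanh r)/r$ decreases. Hence
$C\varphi(r)\leq\varphi(\sqrt C\,r)$, and \eqref{e:power} implies the first
bound in \eqref{e:sqrt}. The second follows from
$r-\ln2\leq\varphi(r)\leq r$.
\end{proof}

We next show that no procedure commuting with isometries can improve on
$\sqrt C$, for any value of $C$. The example is built from the tree
embeddings of Burger, Iozzi and Monod \cite{BIM05}.

\begin{example}\label{ex:sharp}
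Let $0<C<1$ and $0<C'<\sqrt C$, and let $X=Y$ be the separable
infinite-dimensional real hyperbolic space. There are isometric actions of
a group on $X$ and $Y$, and an equivariant $C$-Lipschitz mapping
$T\colon S\to Y$, such that no equivariant extension of $T$ to $X$ is
$C'$-Lipschitz.
\end{example}

\begin{proof}
Choose $\theta\in(C'^2,C)$. Since $\arcosh(e^u)\sim\sqrt{2u}$ as
$u\downarrow0$, we can choose $\varepsilon>0$ and $R>0$ with
\begin{equation}\label{e:choice}
\arcosh(e^{\theta\varepsilon})>C'\arcosh(e^\varepsilon)
\quad\text{and}\quad\theta+\frac{\ln2}{2R}\leq C.
\end{equation}
Consider the countable tree in which every inner vertex is joined to
infinitely many inner vertices by edges of length $\varepsilon$, and to
infinitely many leaves by edges of length $R$. Let $V$ be its vertex set,
$\rho$ its path metric, and $\Gamma$ its automorphism group. Then $\Gamma$
is transitive on the inner vertices. Fix an inner vertex $o$. On
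$\ell_2(V)$, with standard basis $(\mathbf e_v)$, put
$[\xi,\zeta]:=\xi_o\zeta_o-\sum_{v\neq o}\xi_v\zeta_v$. We realize $X=Y$ as
\[
\HH:=\{\xi\in\ell_2(V)\mid[\xi,\xi]=1,\ \xi_o>0\},
\qquad\cosh d(\xi,\zeta)=[\xi,\zeta].
\]
For $t\in\{1,\theta\}$, define $f_t\colon V\to\HH$ recursively by
$f_t(o):=\mathbf e_o$ and
\[
f_t(v):=\lambda f_t(v')+\sqrt{\lambda^2-1}\,\mathbf e_v,
\qquad\lambda:=e^{t\rho(v,v')},
\]
where $v'$ is the neighbor of $v$ in the direction of $o$. By induction,
\begin{equation}\label{e:tree}
(\forall v\in V)(\forall w\in V)\quad[f_t(v),f_t(w)]=e^{t\rho(v,w)}.
\end{equation}
Since $f_t(V)$ spans a dense subspace, each $\gamma\in\Gamma$ induces a
unique isometry $\pi_t(\gamma)$ of $\HH$ with
$\pi_t(\gamma)f_t=f_t\gamma$; compare \cite{BIM05}. If $\gamma o=o$, this
isometry is the permutation $\mathbf e_v\mapsto\mathbf e_{\gamma v}$. The
stabilizer of $o$ has only infinite orbits in $V\setminus\{o\}$, so its
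only fixed point in $\HH$ is $f_t(o)$. By transitivity, the stabilizer of
any inner vertex $v$ fixes only $f_t(v)$.

Let $\Gamma$ act on $X$ by $\pi_1$ and on $Y$ by $\pi_\theta$. Let $S$ be
the image of the leaves under $f_1$, and put $Tf_1(v):=f_\theta(v)$ for
each leaf $v$. Then $T$ is equivariant. Distinct leaves satisfy
$\rho(v,w)\geq2R$, so \eqref{e:choice} and \eqref{e:tree} give
\[
d(f_\theta(v),f_\theta(w))\leq\theta\rho(v,w)+\ln2\leq C\rho(v,w)
\leq C\,d(f_1(v),f_1(w)).
\]
Thus $T$ is $C$-Lipschitz. For an inner vertex $v$, an equivariant
extension sends $f_1(v)$ to a point fixed by the stabilizer of $v$, that
is, to $f_\theta(v)$. For two adjacent inner vertices, it therefore turns
the distance $\arcosh(e^\varepsilon)$ into
$\arcosh(e^{\theta\varepsilon})$. By \eqref{e:choice}, it is not
$C'$-Lipschitz.
\end{proof}

The inequality in Theorem~\ref{t:E}(ii) does not involve $\delta_G$. So the
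construction also removes additive errors, and a coarse bound along one
orbit suffices to produce an equivariant Lipschitz mapping.

\begin{corollary}
Let a group $\Gamma$ act by isometries on a $\CBB(-1)$ space $X$ and on a
$\CAT(-1)$ space $Y$. Suppose that $a\in X$, $b\in Y$, $C>0$, and $B\geq0$
satisfy
\[
(\forall\gamma\in\Gamma)\quad d(b,\gamma b)\leq C\,d(a,\gamma a)+B.
\]
Then there is an equivariant $\max\{C,\sqrt C\}$-Lipschitz mapping from $X$
to $Y$.
\end{corollary}

\begin{proof}
If $C>1$, multiplying the metric of $X$ by $C$ reduces the claim to $C=1$.
So let $C\leq1$ and $p=1/C$, and put
$G:=\{(\gamma a,\gamma b)\mid\gamma\in\Gamma\}$. Since
$\psi(Cr+B)\leq\varphi(r)+B/C$, we have $\delta_G\leq B/C$, and $G$ is
regular. By Theorem~\ref{t:E}, the mapping $E_G$ is equivariant and
satisfies \eqref{e:power}, hence also \eqref{e:sqrt}.
\end{proof}

It remains to treat positive curvature. The \emph{Euclidean cone}
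$\widehat Y$ consists of the points $ry$, where $r\geq0$ and $y\in Y$, with
all points $0y$ identified to the apex $0$. We identify $y$ with $1y$ and
set
\begin{gather*}
|ry|:=r,\qquad\scal{ry}{r'y'}:=rr'\cos\min\{d(y,y'),\pi\},\\
\widehat d(v,w)^2:=|v|^2+|w|^2-2\scal{v}{w}.
\end{gather*}

\begin{fact}\label{f:cone}
{\rm(See \cite{BGP92} and \cite[Chapter~I.5 and Theorem~II.3.14]{BH99}.)}
If $X$ is $\CBB(1)$ and $Y$ is $\CAT(1)$, then $\widehat X$ and
$\widehat Y$ are complete and geodesic, $\widehat X$ is $\CBB(0)$, and
$\widehat Y$ is $\CAT(0)$. In these cones, \eqref{e:flat} is an equality
when $a$ is the apex.
\end{fact}

For $u,v\in\widehat Y$, let $u+v$ be twice the midpoint of $u$ and $v$. The
comparison equality at the apex and the comparison inequality at
$w\in\widehat Y$ give
\begin{equation}\label{e:sum}
|u+v|^2=|u|^2+2\scal{u}{v}+|v|^2,\qquad
\scal{u+v}{w}\geq\scal{u}{w}+\scal{v}{w}.
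\end{equation}
The return from the cone to $Y$ in Step~3 below is adapted from a
retraction of Alexander, Kapovitch and Petrunin \cite{AKP11}. It applies
here because our extension commutes with dilations.

\begin{theorem}[constructive extension for $\kappa=1$]\label{t:sphere}
Let $X$ be $\CBB(1)$, let $Y$ be $\CAT(1)$, and let $T\colon S\to Y$ be
nonexpansive, with range in the closed ball of radius $\pi/2$ around
$q\in Y$. Define $\widetilde T$ in three steps.
\begin{enumerate}
\item[Step 1.] Put $\widehat T(ra):=r\,Ta$ for $r\geq0$ and $a\in S$.
\item[Step 2.] Extend $\widehat T$ to $E\colon\widehat X\to\widehat Y$ by
Theorem~\ref{t:main} with $\kappa=0$.
\item[Step 3.] For $x\in X$, put $\beta:=\scal{Ex}{q}$,
$s:=\sqrt{\beta^2+1-|Ex|^2}-\beta$, and $\widetilde Tx:=Ex+sq$.
\end{enumerate}
Then $\widetilde T\colon X\to Y$ is nonexpansive, agrees with $T$ on $S$,
and has range in the same ball. If $T$ is equivariant under a group that
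fixes $q$, then so is $\widetilde T$.
\end{theorem}

\begin{proof}
The mapping $\widehat T$ is nonexpansive, so Step~2 is justified by
Fact~\ref{f:cone}. Since $E0=0$, we have $|Ex|\leq1$ for $x\in X$. By
\eqref{e:sum}, the closed set $\{v\in\widehat Y\mid\scal{v}{q}\geq0\}$ is
convex. It contains $\ran\widehat T$, and hence $\ran E$. Thus
$\beta\geq0$, $s\geq0$, and $s(2\beta+s)=1-|Ex|^2$. By \eqref{e:sum} again,
$|\widetilde Tx|=1$ and $\scal{\widetilde Tx}{q}\geq0$. So $\widetilde Tx$
is a point of $Y$ within distance $\pi/2$ of $q$. If $x\in S$, then $s=0$
and $\widetilde Tx=Tx$.

The graph of $\widehat T$ is invariant under dilations, so
Theorem~\ref{t:E}(iii) gives $E(rx)=r\,Ex$ for $r>0$. Take $x_1,x_2\in X$,
put $v_i:=Ex_i$, and let $\beta_i$ and $s_i$ be as in Step~3. For all
$r_1,r_2>0$, the inequality
$\widehat d(r_1v_1,r_2v_2)\leq\widehat d(r_1x_1,r_2x_2)$ reads
\[
2r_1r_2\big(\cos d(x_1,x_2)-\scal{v_1}{v_2}\big)\leq
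r_1^2\big(1-|v_1|^2\big)+r_2^2\big(1-|v_2|^2\big).
\]
Optimizing over $r_1/r_2$, and then using the arithmetic-geometric mean
inequality and \eqref{e:sum}, we find
\begin{align*}
\cos d(x_1,x_2)
&\leq\scal{v_1}{v_2}+\sqrt{s_1(2\beta_2+s_2)\,s_2(2\beta_1+s_1)}\\
&\leq\scal{v_1}{v_2}+s_1\beta_2+s_2\beta_1+s_1s_2\\
&\leq\scal{v_1+s_1q}{v_2+s_2q}
=\cos d(\widetilde Tx_1,\widetilde Tx_2).
\end{align*}
Both distances are at most $\pi$, so $\widetilde T$ is nonexpansive.
Isometries extend to the cones, so the last assertion follows from
Corollary~\ref{c:equi}(i).
\end{proof}

\begin{remark}
Example~\ref{ex:sharp} uses both equivariance and infinite dimension. We
have not determined the best constant in Theorem~\ref{t:contr} for
extensions that are allowed to break the symmetries of $T$, nor the best
constant for hyperbolic space of a fixed finite dimension.
\end{remark}

\end{document}
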